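# The Cost of Uniformly Valid and Tight Bootstrap Intervals Under Input Uncertainty: Monotone Versus Convex Simulation Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bootstrap confidence intervals (CIs) for input uncertainty are usually justified by letting the data size $n$ grow while the simulation model stays fixed. This justification fails near a system boundary: for many queues at critical load, we show that direct and shrinkage bootstrap CIs have coverage close to zero. We determine the cost of repairing this defect. We ask for an equal-tailed CI that is asymptotically valid uniformly over a class of models. It must also come within $\epsilon$ standard errors of the ideal percentile bootstrap CI whenever the output is locally ordered by one nondegenerate linear index of the inputs. We assume $d$ independent inputs with a known bounded support and smooth quantile functions, and evaluations that resolve input shifts of size $o(n^{-1/2})$. For small $\epsilon$, the number of input distributions that must be simulated is unbounded for general models and is $\exp(\Theta(d^2/\epsilon^2))$ for monotone models. For monotone quasi-convex models it is at most $\epsilon^{-2}$ times logarithmic factors, which is optimal up to such factors when $d\ge\epsilon^{-3}$. The last bound is attained by applying shrinkage to the inputs instead of the outputs. For longest-path models, including tandem and fork-join queues, $\omega(n)$ replications per evaluation give the required accuracy at every load and finite horizon.

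**Keywords:** bootstrap resampling • input uncertainty • uniform validity • heavy traffic • shrinkage

## 1. Introduction

A simulation model driven by estimated input distributions inherits their estimation error. This input uncertainty (IU) is often quantified by the direct bootstrap of Barton and Schruben (1993), which simulates the model at resampled input distributions and reports quantiles of the outputs. Simulation error inflates these quantiles. Song et al. (2024) remove the inflation by shrinkage and prove that their basic-type CIs attain nominal coverage with the minimal normal half-width.

Their analysis fixes the model and assumes a central limit theorem (CLT) for the plug-in performance measure. Two issues remain. In their queueing experiments the percentile-type CIs perform best, which they attribute to an unknown monotone transformation that normalizes the output. They also leave open the accuracy of the bootstrap near a system boundary. The issues are related. When a load is within statistical error of one, the performance measure is nonlinear over the range of plausible inputs, and a normalizing transformation may or may not exist.

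Our goal is a CI that is valid in either case and gives up almost nothing when the transformation exists. We measure its cost by the number of input distributions that it simulates. Throughout, the $d$ inputs are independent and lie in $[0,1]$. Except in one finite-sample result, they have smooth quantile functions and $n\to\infty$ with $d$ fixed. The model may change arbitrarily with $n$ within its class, subject to an accuracy condition on the evaluations.

We make four contributions. First, for monotone models, coming within $\epsilon$ standard errors of the ideal percentile CI costs $\exp(\Theta(d^2/\epsilon^2))$ evaluations. The lower bound applies to every adaptive procedure, and the matching procedure has a finite-sample coverage guarantee. Without monotonicity, no bounded number of evaluations suffices. Second, quasi-convexity reduces the cost to $\epsilon^{-2}$ times logarithmic factors, and this is optimal up to such factors when $d\ge\epsilon^{-3}$. Third, for longest-path models the accuracy condition holds with $\omega(n)$ replications, the order that Song et al. (2024) need for their point estimator. Last, we show that our intervals are tight for a single-server queue in heavy traffic, and that all seven nonparametric CIs of Song et al. (2024) fail for many parallel queues at critical load.

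Four lines of earlier work are closest. First, subsampling (Lam and Qian 2022), the cheap bootstrap (Lam 2022), and its studentized version (He et al. 2026) reduce computation under asymptotic normality. He and Lam (2024) find optimal CIs for a fixed number of evaluations under the same premise. Our results give the cost of dispensing with that premise.

Second, Dümbgen (1993), Hong and Li (2018), and Fang and Santos (2019) develop rescaled bootstraps for a fixed directionally differentiable function, and the latter two obtain one-sided error control from convexity. Our lower limit for convex models adapts this rescaling to a level set of a model that varies with $n$. It also uses a preliminary confidence set in the manner of Berger and Boos (1994). The effect of curved level sets on bootstrap probabilities is studied by Efron and Tibshirani (1998).

Third, for a bounded mean, Anderson (1969) obtains finite-sample validity from a confidence band. Romano and Wolf (2000) and Martinez-Taboada and Ramdas (2026) combine validity with efficiency. There the functional is known, so no evaluation cost arises.

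Last, hiding a perturbation from a set of queries is a standard device in oracle complexity (Nemirovski and Yudin 1983). The rate $1/\sqrt{\log N}$ that appears below is familiar from the quantization of Brownian paths (Luschgy and Pagès 2002).

Section 2 formulates the problem, Section 3 presents two procedures, and Section 4 states the main results. Section 5 treats simulation error, Section 6 analyzes queueing examples, and Section 7 concludes. Proofs are in the appendix.

## 2. Formulation

For each of $d$ independent input streams we observe $n$ independent values in $[0,1]$. Let $Q=(Q_1,\dots,Q_d)$ be the true quantile functions. An *input model* is a vector $G$ of bounded Borel functions on $(0,1)$, and the simulator generates stream $j$ by applying $G_j$ to uniform random numbers. The performance measure $\psi(G)\in\mathbb R$ is a measurable function of the resulting distributions. The target is $\psi(Q)$.

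Operations and inequalities on input models are componentwise and pointwise, and $\|G\|=\max_j\sup_u|G_j(u)|$. We consider three classes:

- $\mathcal A$ contains all performance measures.
- $\mathcal M$ contains the monotone ones, for which $G\le H$ implies $\psi(G)\le\psi(H)$.
- $\mathcal C$ contains the monotone quasi-convex ones, which also satisfy $\psi(tG+(1-t)H)\le\max\{\psi(G),\psi(H)\}$ for $0\le t\le1$.

If each interarrival time is written as a constant minus an input, mean waiting times in first-come-first-served multiserver queues belong to $\mathcal M$. Section 5 describes a large family in $\mathcal C$.

Fix $\Lambda\ge4$. Let $\mathcal Q$ be the set of $Q$ whose components map $[0,1]$ onto $[0,1]$ and have derivatives $\dot Q_j$ that are bounded by $\Lambda$ and $\Lambda$-Lipschitz. Any positive Lipschitz density on $[0,1]$ is covered when $\Lambda$ is large enough. Both $\psi$ and $Q$ may depend on $n$, which we suppress in the notation.

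An *evaluation* at $G$ returns an estimate $\bar Y(G)$ computed from fresh random numbers.

**Assumption 1** (Evaluation Accuracy). *There are known sequences $r=o(n^{-1/2})$ and $p=o(1)$ in $[0,1]$ with the following property. For every $G$ with values in $[-1,2]$, with probability at least $1-p$, $\bar Y(G)$ lies between the infimum and the supremum of $\psi(G+y)$ over scalars $|y|\le r$.*

For monotone $\psi$ the event is $\psi(G-r)\le\bar Y(G)\le\psi(G+r)$. Exact evaluation always satisfies the assumption.

### 2.1. The Ideal Percentile Bootstrap

Let $\hat Q_0$ be the vector of empirical quantile functions, and let $\hat Q_1,\hat Q_2,\dots$ be those of independent bootstrap resamples. Put $\Delta_0=\hat Q_0-Q$ and $\Delta_b=\hat Q_b-\hat Q_0$ for $b\ge1$. Write $\Phi$ and $\varphi$ for the standard normal distribution function and density, and $z=\Phi^{-1}(1-\alpha/2)$.

Let $\pi_x$ be the $\Phi(x)$-quantile of $\psi(\hat Q_1)$ given the data. The ideal percentile CI, which takes unlimited simulation, is $[\pi_{-z},\pi_z]$. The next definition is a local version of the transformation argument for this CI (Efron and Tibshirani 1994).

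**Definition 1** (Single Index). A sequence $(\psi,Q)$ with $Q\in\mathcal Q$ is *single-index* if $\dot Q$ converges uniformly to some $q$ and there is a fixed functional $\ell(g)=\sum_j\int_0^1w_jg_j\,du$ with the following properties.

(a) We have $0\le w_j\le\Lambda$, $\ell(1)=1$, and $\sigma^2:=\operatorname{Var}\ell(q\mathbb B)\ge1/(\Lambda^2d)$, where $\mathbb B$ is a vector of independent Brownian bridges.

(b) For all $K,\delta>0$, all sufficiently large $n$, and all $G,H$ within $K/\sqrt n$ of $Q$,
$$\ell(H-G)\ge\delta/\sqrt n\quad\Longrightarrow\quad\psi(G)<\psi(H).$$

Part (a) normalizes the index and excludes degeneracy. Part (b) holds if some increasing transformation of $\psi(G)$ equals $\ell(G)+o(n^{-1/2})$ uniformly on these neighborhoods. The transformation may be unknown and may vary with $n$. In particular, (b) holds for a fixed pair $(\psi,Q)$ at which the Fréchet derivative is a positive multiple of $\ell$.

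### 2.2. Uniform Validity, Tightness, and Cost

A procedure sees the data, evaluates input models of its choice, and returns $[L,U]$. It may be adaptive and randomized, but it learns about $\psi$ only through evaluations. Let $\mathcal P$ be one of the three classes. The following requirements must hold for all evaluations that satisfy Assumption 1.

The procedure is *uniformly valid* on $\mathcal P$ if, for all sequences $\psi\in\mathcal P$ and $Q\in\mathcal Q$,
$$\limsup_n P(\psi(Q)<L)\le\alpha/2,\qquad\limsup_nP(\psi(Q)>U)\le\alpha/2.$$
It is *$\epsilon$-tight* if, for all single-index sequences with $\psi\in\mathcal P$,
$$\liminf_nP\big([L,U]\subset[\pi_{-z-\epsilon},\pi_{z+\epsilon}]\big)\ge1-\epsilon.$$
For a fixed differentiable model, this inclusion limits the asymptotic half-width to $1+\epsilon/z$ times the minimal normal half-width.

The *cost* $N(\mathcal P;d,\epsilon)$ is the least positive integer $N$ such that some procedure with both properties uses at most $N$ evaluations for every $n$. It is infinite if there is no such integer.

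Validity alone is cheap on $\mathcal M$, because one can evaluate the two edges of a simultaneous Kolmogorov–Smirnov band. For the average of the means of $d$ uniform inputs, however, the resulting CI is too wide by a factor of order $\sqrt{d\log(2d)}$.

## 3. Bootstrap Procedures with Uniform Validity

Extend any empirical quantile function $\hat Q$ by zero on $(-\infty,0]$ and by one on $(1,\infty)$. For a vector of functions $g$, write $\hat Q[g](u)=\hat Q(u+g(u))$.

### 3.1. Pilot-Ranked Bootstrap

Our first procedure requires only monotonicity. Like the uniform resampling of Barton and Schruben (1993), it simulates the unobserved uniform numbers behind the data.

Given $m$ uniform numbers per stream with empirical distribution functions $\mathbb F$, let $e(u)=\sqrt m(\mathbb F(u)-u)$. Put $I_i=[(i-1)/k,i/k]$. The *bracket* $a=(a^-,a^+)$ of these numbers consists of step functions whose values on $((i-1)/k,i/k]$ are
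$$a_j^-=\frac{\lfloor\sqrt k\,\inf_{I_i}e_j\rfloor}{\sqrt k},\qquad a_j^+=\frac{\lfloor\sqrt k\,\sup_{I_i}e_j\rfloor+1}{\sqrt k}.$$
The bracket of the actual data would yield input models below and above $Q$. The procedure draws many brackets and uses a small pilot sample to decide which extreme ones to discard.

**Algorithm 1** (Pilot-Ranked Bootstrap CI). The parameters are $k$, $B$, and $\gamma\in(0,1)$. Let $\nu=\lceil(B+1)(1-\alpha/2)\rceil$.

1. Split each data set into a pilot part of size $\lceil\gamma n\rceil$ and a main part of size $m\ge1$, with empirical quantile functions $\hat Q_{\rm pil}$ and $\hat Q_{\rm main}$.
2. For $b=1,\dots,B$, draw $m$ uniform numbers per stream and compute their bracket $a_b$.
3. Once for each distinct bracket $a$, evaluate
$$S^\pm(a)=\pm\bar Y(\hat Q_{\rm pil}[a^\pm/\sqrt m]),\qquad Y^\pm(a)=\bar Y(\hat Q_{\rm main}[a^\pm/\sqrt m]\pm r).$$
4. Call $b$ *repeated* if $a_b=a_{b'}$ for some $b'\ne b$. If fewer than $\nu$ indices are repeated, return $(-\infty,\infty)$.
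5. Let $t^\pm$ be the $\nu$th smallest $S^\pm(a_b)$ over repeated $b$. Return
$$L=\min\{Y^-(a_b):S^-(a_b)\le t^-\},\qquad U=\max\{Y^+(a_b):S^+(a_b)\le t^+\}.$$

### 3.2. Input Shrinkage Bootstrap

For $\psi\in\mathcal C$, the upper percentile limit needs only a small guard. The lower limit needs a different construction. We inflate the bootstrap fluctuations by a factor $s$, find a common downward shift of the inputs that offsets most of them, and shrink that shift by $1/s$. Quasi-convexity ensures that the shrunk shift is still large enough.

**Algorithm 2** (Input Shrinkage Bootstrap CI). The parameters are $B$, $J$, $s\ge1$, $\eta>0$, and $\beta\in(0,\alpha/2)$, with $\nu:=\lceil(B+1)(1-\alpha/2+\beta)\rceil\le B$.

1. Draw $\hat Q_1,\dots,\hat Q_B$. Let $U$ be the $\nu$th smallest of $\bar Y(\hat Q_b+\eta/\sqrt n)$.
2. Put $\kappa=\sqrt{\log(2d/\beta)/2}$ and $Q^\pm=\hat Q_0[\pm\kappa/\sqrt n]$. Evaluate $t=\bar Y(Q^--r)$.
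3. Say that a scalar $y$ *passes* if $\bar Y(Q^++s(\Delta_b-y)+r)\le t$ for at least $\nu$ indices $b\in\{1,\dots,B\}$.
4. Start from $[0,y_{\max}]$, where $y_{\max}=\max_{1\le b\le B}\|\Delta_b\|+\|Q^+-Q^-\|/s$. Bisect $J$ times, making the midpoint the upper end if it passes and the lower end otherwise. Let $\hat y$ be the final upper end.
5. Return $U$ and $L=\bar Y(\hat Q_0-\hat y-\eta/\sqrt n)$.

The algorithm makes $B(J+1)+2$ evaluations and needs no derivatives or variance estimates.

## 4. Theory for Uniform Validity and Evaluation Cost

We first confirm that the benchmark in the definition of tightness has the nominal coverage.

**Proposition 1** (Exactness of the Ideal Percentile CI). *For every single-index sequence, $P(\pi_{-z}\le\psi(Q)\le\pi_z)\to1-\alpha$.*

The following is our main result.

**Theorem 1** (Cost of Uniform Validity and Tightness). *Fix $\alpha\in(0,1)$ and $\Lambda\ge4$, and suppose Assumption 1 holds. There are positive constants $\epsilon_0,c,C$, depending only on $\alpha$ and $\Lambda$, such that the following hold for all $d\ge1$ and $0<\epsilon\le\epsilon_0$.*

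*(i) $N(\mathcal A;d,\epsilon)=\infty$.*

*(ii) $\exp(cd^2/\epsilon^2)\le N(\mathcal M;d,\epsilon)\le\exp(Cd^2/\epsilon^2)$.*

*(iii) $N(\mathcal C;d,\epsilon)\le C\epsilon^{-2}\log(1/\epsilon)\log(d/\epsilon)$. If $d\ge\epsilon^{-3}$, then also $N(\mathcal C;d,\epsilon)\ge c\,\epsilon^{-2}/\log^4(d/\epsilon)$.*

Thus, on $\mathcal M$, the best $\epsilon$ attainable with a large number $N$ of evaluations is of order $d/\sqrt{\log N}$. The lower bound in (ii) holds even if evaluations are exact and tightness is required only for the average of the input means. The cost arises because a procedure must rule out a boundary close to the true input, even when none is present.

The upper bounds follow from the next two theorems. We call a choice of parameters *universal* if it depends only on $\alpha,\Lambda,d$, and $\epsilon$.

**Theorem 2** (Coverage and Tightness of the Pilot-Ranked Bootstrap). *Suppose $\psi\in\mathcal M$ and Assumption 1 holds.*

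*(a) For every $n$, all parameters, and arbitrary input distributions on $[0,1]$, each limit of Algorithm 1 misses $\psi(Q)$ with probability at most $\alpha/2+p$.*

*(b) For $\epsilon\le\epsilon_0$, a universal choice of parameters makes it $\epsilon$-tight with at most $\exp(Cd^2/\epsilon^2)$ evaluations.*

**Theorem 3** (Coverage and Tightness of Input Shrinkage). *Suppose Assumption 1 holds.*

*(a) For all fixed parameters, Algorithm 2 is uniformly valid on $\mathcal C$.*

*(b) For $\epsilon\le\epsilon_0$, a universal choice of parameters makes it $\epsilon$-tight with at most $C\epsilon^{-2}\log(1/\epsilon)\log(d/\epsilon)$ evaluations.*

Theorem 3(a) assumes no continuity of $\psi$, no CLT for the output, and no stability of the simulated system.

## 5. Implementation Issues and Simulation Error

Near a boundary, the simulation variance can grow without bound. The sensitivity of the output to its inputs also grows, and for the following family it grows enough to compensate.

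A *longest-path model* has output
$$Y=\max_{S\in\mathcal S}\Big(c_S+\sum_{i\in S}X_i\Big),$$
where $\mathcal S$ is a finite family of nonempty finite sets, the $c_S$ are constants, and the $X_i$ are independent variates, each from one of the $d$ streams. The formula also defines the output when perturbed inputs leave $[0,1]$. Examples include project completion times and sojourn times in single-server, fork-join, and tandem queues, with or without blocking (Baccelli et al. 1992).

**Proposition 2** (Replications Needed for Longest-Path Models). *For a longest-path model, $\psi=\mathrm E Y$ belongs to $\mathcal C$. If $\bar Y$ averages $R$ replications, then for every $G$ with values in $[-1,2]$ and every $r>0$,*
$$P\big(\psi(G-r)\le\bar Y(G)\le\psi(G+r)\big)\ge1-\frac{45}{Rr^2}.$$

Assumption 1 therefore holds with $r=(nR)^{-1/4}$ whenever $R/n\to\infty$, regardless of network size, horizon, and load. For fixed $d$ and $\epsilon$, Algorithm 2 then needs only $\omega(n)$ replications in total. The parameters that make Algorithm 1 tight are far too large for routine use, and Theorem 1(ii) shows that exponential growth is unavoidable on its class.

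## 6. Queueing Examples

### 6.1. Single-Server Queue in Heavy Traffic

Fix $Q\in\mathcal Q$ with $d=2$. Let service times be distributed as $X_1$ and interarrival times as $\mu_n-X_2$, where $X_j$ comes from stream $j$ and $\mu_n\ge1$ is known. Let $\psi$ be the mean time in system of customer $T_n+1$, starting from an empty queue.

**Proposition 3** (Single Index at Critical Load). *Suppose $\mu_n\to\mathrm EX_1+\mathrm EX_2$ and $T_n\to\infty$, at any rates, and $\operatorname{Var}X_1+\operatorname{Var}X_2\ge2/\Lambda^2$. Then the sequence is single-index with $w_1=w_2=1/2$.*

Hence the ideal percentile CI is asymptotically exact, and both algorithms can be made $\epsilon$-tight, however quickly the load approaches one from either side.

### 6.2. Parallel Queues at Critical Load

Consider $d$ separate single-server queues, each with interarrival time $1/2$ and service times uniform on $[0,1]$. The analyst estimates the $d$ service distributions separately. The output is the sum over queues of the time in system of customer $T=n^2$.

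Song et al. (2024) study the percentile CI and its two shrinkage versions (PB, SSP, QSP), the basic CI and its two shrinkage versions (BB, SSB, QSB), and a normal CI (N). We use their plug-in shrinkage factor, any $B\to\infty$, and any replication sizes of at least two.

**Proposition 4** (Undercoverage with Several Bottlenecks). *As $n\to\infty$, the upper limit of the coverage probability of PB, SSP, and QSP is at most $P(\Gamma_d\le\log(2/\alpha))$, where $\Gamma_d$ is a sum of $d$ independent unit exponentials. The corresponding upper limits for BB, SSB, QSB, and N tend to zero as $d\to\infty$.*

For nominal 95% CIs, the first bound is below $0.89$, $0.51$, and $0.005$ for $d=2$, $4$, and $10$. This does not contradict their theorems, which fix the model. The example is a longest-path model, so Algorithm 2 with $R=\omega(n)$ remains valid.

## 7. Conclusion

In our setting, the cost of a CI that is both uniformly valid and tight depends on the shape of the simulation model. Monotonicity makes such a CI possible at exponential cost. Quasi-convexity makes it inexpensive, through shrinkage on the input scale.

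The results have several limits. Except for Theorem 2(a), the coverage guarantees are asymptotic and require smooth input quantile functions. All results assume bounded inputs, and tightness is proved only for single-index sequences. Models with customer losses or estimated routing probabilities need not be monotone. We have not studied finite-sample tuning numerically.

## Appendix. Proofs

Constants $c,C>0$ depend only on $\alpha$ and $\Lambda$ and may change between occurrences. For functions, $o_p$ and $O_p$ refer to $\|\cdot\|$. A random input model is *local* if it equals $Q+O_p(n^{-1/2})$.

### A.1. Preliminaries and Proof of Proposition 1

Represent a sample of size $m$ as $Q$ applied to uniform numbers, so that $\hat Q=Q\circ\mathbb F^{-1}$. With $e$ as in Section 3.1,
$$a^-\le e<a^+\quad\Longrightarrow\quad\hat Q[a^-/\sqrt m]\le Q\le\hat Q[a^+/\sqrt m].\tag{1}$$
Indeed, for $v\in(0,1]$ we have $\mathbb F^{-1}(v)\le u$ exactly when $v\le\mathbb F(u)$. The extension by zero and one covers the other values of $v$.

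We also use the rank bound behind Monte Carlo tests. If $s_0,\dots,s_B$ are exchangeable in $[-\infty,\infty]$ and $\nu\le B$, then
$$P(s_0>\text{the }\nu\text{th smallest of }s_1,\dots,s_B)\le1-\frac{\nu}{B+1},\tag{2}$$
because at most $B+1-\nu$ of the values can strictly exceed $\nu$ others.

**Lemma 1.** *For any sequence $Q\in\mathcal Q$ and fixed $B$, the data and resamples can be constructed together with independent copies $Z_0,\dots,Z_B$ of $\dot Q\mathbb B$ so that the following hold.*

*(a) $\sqrt n\Delta_b=Z_b+o_p(1)$ for $0\le b\le B$. Also $\sqrt n\Delta_0=-\dot Qe+o_p(1)$, where $e$ is the uniform empirical process of the data.*

*(b) If $a=O_p(1)$, then $D=\sqrt n(\hat Q_0[a/\sqrt n]-\hat Q_0)$ satisfies $\|D\|\le\Lambda\|a\|+o_p(1)$. Moreover, $\ell(D)=\ell(\dot Qa)+o_p(1)$ for any $\ell$ as in Definition 1.*

*Proof.* A uniform sample can be constructed with a Brownian bridge so that its quantile process converges uniformly to the bridge and its empirical process to the negative of the bridge (Shorack and Wellner 1986, Theorem 3.1.1). Apply this independently to each stream of $B+1$ samples, with distribution functions $\mathbb F_0,\dots,\mathbb F_B$. Put $\hat Q_0=Q\circ\mathbb F_0^{-1}$ and $\hat Q_b=\hat Q_0\circ\mathbb F_b^{-1}$. Taylor's formula and the Lipschitz bound on $\dot Q$ give the claims for $b=0$.

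Let $v(u)$ be $u+a(u)/\sqrt n$ truncated to $[0,1]$. Since $Q$ fixes both endpoints and $Z_0$ vanishes there,
$$\hat Q_0[a/\sqrt n]=Q\circ v+n^{-1/2}(Z_0\circ v+o_p(1)).$$
Uniform continuity of the bridges and the bounds on $\dot Q$ then give, uniformly in $u$,
$$D(u)=\dot Q(u)\sqrt n\,(v(u)-u)+o_p(1).$$
The function $\sqrt n(v(u)-u)$ is bounded by $\|a\|$ and equals $a(u)$ outside a set of measure $O_p(n^{-1/2})$. This proves (b). Taking $v=\mathbb F_b^{-1}$ proves the rest of (a). ∎

**Lemma 2.** *Consider a single-index sequence and local $G,H$. Fix $\delta>0$ and $x<y$. With probability tending to one:*

*(a) $\sqrt n\,\ell(H-G)\ge\delta$ implies $\psi(G)<\psi(H)$;*

*(b) $\sqrt n\,\ell(G-\hat Q_0)\le x\sigma$ implies $\psi(G)<\pi_y$, and $\sqrt n\,\ell(G-\hat Q_0)\ge y\sigma$ implies $\psi(G)>\pi_x$.*

*For $\psi\in\mathcal M$, under Assumption 1, the same holds with $\bar Y(G),\bar Y(H)$ in place of $\psi(G),\psi(H)$.*

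*Proof.* Part (a) follows from Definition 1(b) by taking $K$ large.

For (b), let $\hat Q_*$ be a fresh resample, and let $P_*$ denote probability given the data and $G$. By Lemma 1, the conditional law of $\sqrt n\,\ell(\hat Q_*-\hat Q_0)$ tends to $\mathcal N(0,\sigma^2)$ in probability. On the event $\sqrt n\,\ell(G-\hat Q_0)\le x\sigma$, part (a) gives
$$P_*(\psi(\hat Q_*)\le\psi(G))\le\Phi((x+y)/2)+o_p(1).$$
When the left side is below $\Phi(y)$, we have $\psi(G)<\pi_y$. Likewise, on the event $\sqrt n\,\ell(G-\hat Q_0)\ge y\sigma$,
$$P_*(\psi(\hat Q_*)<\psi(G))\ge\Phi((x+y)/2)-o_p(1),$$
which gives the second implication. For evaluations, apply these results to $G\pm r$ and $H\pm r$ with slightly adjusted constants. ∎

Proposition 1 follows from Lemma 2(b) with $G=Q$, because $\sqrt n\,\ell(Q-\hat Q_0)$ converges in distribution to $\mathcal N(0,\sigma^2)$.

In the next two sections we set
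$$\delta=\tfrac13[\Phi(z+\epsilon/4)-\Phi(z)],$$
so that $c\epsilon\le\delta<\alpha/6$.

### A.2. Proof of Theorem 2

**Coverage.** There are finitely many possible brackets. Assign independent evaluation random numbers to each in advance. Given the pilot sample and its evaluation random numbers, $S^+$ is a fixed function.

Let $a_0$ be the bracket of the uniform numbers behind the main sample. Then $a_0,\dots,a_B$ are independent and identically distributed. Put $s_b=S^+(a_b)$ if $a_b$ occurs at least twice among $a_0,\dots,a_B$, and $s_b=\infty$ otherwise. These scores are exchangeable.

If $\nu>B$, the algorithm returns the whole line. Otherwise, by (2), with probability at least $1-\alpha/2$, $s_0$ is at most the $\nu$th smallest of $s_1,\dots,s_B$. If the algorithm returns finite limits, that order statistic is at most $t^+<\infty$. In that case $a_0$ equals some $a_b$ with $b\ge1$, and $S^+(a_0)\le t^+$. Hence $U\ge Y^+(a_0)$.

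By Assumption 1 and (1), $Y^+(a_0)\ge\psi(Q)$ except with probability $p$. The lower limit is symmetric.

**Tightness.** For a large constant $A=A(\alpha,\Lambda)$, take
$$k=\lceil Ad/\epsilon^2\rceil,\qquad B=2^{17kd},\qquad\gamma=\epsilon^3/A.$$
The algorithm uses at most $4B\le\exp(Cd^2/\epsilon^2)$ evaluations. In Steps 1–4, $C$ does not depend on $A$.

*Step 1: Oscillations.* Let $o_{ji}=\sqrt k(\sup_{I_i}e_j-\inf_{I_i}e_j)$. For weights $0\le\omega_{ji}\le\Lambda/k$ that sum to one, we claim
$$\limsup_nP\Big(\sum_{j,i}\omega_{ji}o_{ji}\ge3\Big)\le C/k.\tag{3}$$
By Donsker's theorem, it suffices to take $e_j(u)=W_j(u)-uW_j(1)$ with independent Brownian motions $W_j$. Then $o_{ji}\le\zeta_{ji}+|W_j(1)|/\sqrt k$, where the $\zeta_{ji}$ are independent copies of the range of Brownian motion on $[0,1]$. The sum $\sum\omega_{ji}\zeta_{ji}$ has mean $\sqrt{8/\pi}<2$ and variance at most $C/k$. The weighted sum of the remaining terms has second moment at most $1/k$. Chebyshev's inequality proves (3).

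*Step 2: Most brackets repeat.* Let $n_{ji}^\pm$ be the integer value of $\sqrt k\,a_j^\pm$ on cell $i$, and put $n^-_{j0}=o_{j0}=0$. Adjacent intervals $I_i$ share an endpoint and $e(0)=0$, so
$$|n^+_{ji}-n^-_{ji}|\le o_{ji}+2,\qquad|n^-_{ji}-n^-_{j,i-1}|\le o_{ji}+o_{j,i-1}+1.$$
These $2kd$ differences determine the bracket. If $\sum o_{ji}<3kd$, their absolute values sum to at most $12kd$. The number of such integer vectors is at most $2^{2kd}\binom{14kd}{2kd}\le2^{16kd}$.

Now use $x(1-x)^{B-1}\le1/B$ for $x\in[0,1]$, and (3) with equal weights. A given index fails to be repeated with probability at most
$$C/k+2^{16kd}/B+o(1)\le(C+1)/k+o(1).$$

*Step 3: Enough brackets have a small index.* Let $e_b$ be the empirical process behind $a_b$. On cell $i$ we have $|a_j^\pm-e_j|\le(o_{ji}+1)/\sqrt k$. Applying (3) with $\omega_{ji}=\int_{I_i}w_j$ shows that, except with probability $C/k+o(1)$,
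$$|\ell(q(a_b^\pm-e_b))|\le4\Lambda/\sqrt k\le\epsilon\sigma/4.\tag{4}$$
Call $b$ *bad* if it is not repeated or violates (4). By Markov's inequality, more than $\delta B$ indices are bad with probability at most $C/(k\delta)+o(1)\le\epsilon/4+o(1)$.

By the CLT and Hoeffding's inequality, at least $(\Phi(z)+2\delta)B$ indices satisfy $\ell(qe_b)\le(z+\epsilon/4)\sigma$, except with probability $e^{-2B\delta^2}+o(1)$. Since $B\delta\ge2$, outside these exceptional events at least $\nu$ repeated indices satisfy
$$T_b:=\ell(qa_b^+)\le(z+\epsilon/2)\sigma.$$

*Step 4: The pilot discards the large indices.* By Lemma 1(b), for both the pilot and the main quantile function,
$$\sqrt m\,\ell(\hat Q[a_b^+/\sqrt m]-\hat Q)=T_b+o_p(1).$$
All these input models are local, and $B$ is fixed. By Lemma 2(a), with probability tending to one, every $b$ with $T_b>(z+5\epsilon/8)\sigma$ has a larger pilot score than each of the $\nu$ indices from Step 3. Such a $b$ is discarded.

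The linear representation in Lemma 1(a) gives
$$\hat Q_0=(1-\gamma)\hat Q_{\rm main}+\gamma\hat Q_{\rm pil}+o_p(n^{-1/2}).$$
Hence $\sqrt n\,\ell(\hat Q_{\rm main}-\hat Q_0)$ is asymptotically centered normal with variance $\sigma^2\gamma/(1-\gamma)$. Its absolute value exceeds $\epsilon\sigma/8$ with limiting probability at most $128\epsilon/A\le\epsilon/4$. Otherwise, every retained $b$ satisfies
$$\sqrt n\,\ell(\hat Q_{\rm main}[a_b^+/\sqrt m]-\hat Q_0)\le\frac{(z+5\epsilon/8)\sigma}{\sqrt{1-\gamma}}+\frac{\epsilon\sigma}8+o_p(1)\le\Big(z+\frac{7\epsilon}8\Big)\sigma+o_p(1).$$
Lemma 2(b) gives $U<\pi_{z+\epsilon}$.

The argument for $L$ is symmetric and needs only one more application of Hoeffding's inequality. The total limiting failure probability is at most $\epsilon/2+2e^{-2B\delta^2}\le\epsilon$. ∎

### A.3. Proof of Theorem 3

All evaluated input models are local, and their number is fixed. We may therefore work on an event of probability $1-o(1)$ on which every evaluation is accurate, $\sqrt n\,r\le\eta/4$, and $\|\sqrt n\Delta_b-Z_b\|\le\eta/4$ for $0\le b\le B$.

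**Upper limit.** For each $n$, consider the nonrandom set
$$\mathcal K=\{g\in C[0,1]^d:\psi(Q+g/\sqrt n)<\psi(Q)\}.$$
By monotonicity, $U<\psi(Q)$ implies that $Z_0+Z_b+\eta/4\in\mathcal K$ for at least $\nu$ indices $b\ge1$. We may assume that $\mathcal K$ is nonempty.

The set $\mathcal K$ is convex and excludes zero. With each element it contains all smaller functions, so it has an interior point. The separation theorem gives a nonzero continuous linear functional $\lambda$ with $\lambda\le0$ on $\mathcal K$. For $g\in\mathcal K$ and $f\ge0$, we have $g-xf\in\mathcal K$ for all $x>0$, so $\lambda(f)\ge0$. Thus $\lambda$ is positive, and $\lambda(1)>0$.

A miss therefore implies $\lambda(Z_b)<\lambda(-Z_0)$ for at least $\nu$ indices. The processes $-Z_0,Z_1,\dots,Z_B$ are independent and identically distributed. By (2), this event has probability at most $\alpha/2-\beta$.

**Lower limit.** The inequality $P(\sup_u|e_j(u)|\ge\kappa)\le2e^{-2\kappa^2}$ (Massart 1990) and (1) give $Q^-\le Q\le Q^+$ except with probability $\beta$. Assume this event.

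Either $\hat y$ has passed or $\hat y=y_{\max}$. In both cases at least $\nu$ indices satisfy
$$\psi(Q+s(\Delta_b-\hat y))\le\psi(Q^++s(\Delta_b-\hat y))\le\psi(Q^-)\le\psi(Q).\tag{5}$$
Define the nonrandom functional
$$D(g)=\inf\{x\in\mathbb R:\psi(Q+s(g-x)/\sqrt n)\le\psi(Q)\}.$$
By monotonicity, it is either identically $-\infty$ or finite and 1-Lipschitz. By (5), $D(Z_b)\le\sqrt n\,\hat y+\eta/4$ for at least $\nu$ indices. By (2), the same bound holds for $D(Z_0)$ outside an event of probability at most $\alpha/2-\beta$.

In that case $g=Z_0-\sqrt n\,\hat y-\eta/2$ satisfies $\psi(Q+sg/\sqrt n)\le\psi(Q)$. Since $s\ge1$, quasi-convexity gives $\psi(Q+g/\sqrt n)\le\psi(Q)$. Finally,
$$L\le\psi(\hat Q_0-\hat y-\eta/\sqrt n+r)\le\psi(Q+g/\sqrt n)\le\psi(Q).$$
The total miss probability is at most $\alpha/2+o(1)$.

**Tightness.** Choose $\beta=\delta$, $B=\lceil\delta^{-2}\log(8/\epsilon)\rceil$, and
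$$\eta=\frac{\epsilon}{8\Lambda\sqrt d},\qquad s=\max\Big\{1,\frac{2\Lambda\kappa}\eta\Big\},\qquad J=\Big\lceil\log_2\Big(1+\frac\Lambda\eta\sqrt{\log(4Bd/\epsilon)}\Big)\Big\rceil.$$
Then $\eta\le\epsilon\sigma/8$ and $\nu\le(\Phi(z)+2\delta)B\le B$. The number of evaluations is as claimed.

By Hoeffding's inequality, except with probability $\epsilon/2+o(1)$, at least $\nu$ indices satisfy
$$\sqrt n\,\ell(\Delta_b)\le(z+\epsilon/4)\sigma.\tag{6}$$
Lemma 2(b) then gives $U<\pi_{z+\epsilon}$.

By Lemma 1(b), $\sqrt n\|Q^+-Q^-\|\le s\eta+o_p(1)$. Suppose a tested $y$ has $\sqrt n\,y\ge(z+\epsilon/4)\sigma+2\eta$. For every index satisfying (6),
$$\sqrt n\,\ell(Q^++s(\Delta_b-y)-Q^-)\le-s\eta+o_p(1),$$
so $y$ passes by Lemma 2(a). The lower end of the bisection interval therefore stays below this threshold.

The bound $P(\max_{1\le b\le B}\|Z_b\|>\Lambda x)\le2Bde^{-2x^2}$ shows that $2^{-J}\sqrt n\,y_{\max}\le\eta+o_p(1)$ except with probability $\epsilon/2$. Consequently,
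$$\sqrt n\,\hat y+\eta\le(z+\epsilon/4)\sigma+4\eta+o_p(1)\le(z+3\epsilon/4)\sigma+o_p(1).$$
Lemma 2(b) gives $L>\pi_{-z-\epsilon}$. ∎

### A.4. Proof of Theorem 1

Only the lower bounds remain. Consider a uniformly valid, $\epsilon$-tight procedure that uses at most $N$ evaluations, and let the evaluations be exact.

**A two-point inequality.** For a probability vector $w$, put
$$\psi_w(G)=\sum_jw_j\int_0^1G_j\,du,\qquad\sigma_w^2=\frac1{12}\sum_jw_j^2\ge\frac1{12d}.$$
Fix $k$. The functions $g_i(x)=\sqrt{2k}\sin(2\pi kx)1\{x\in I_i\}$ are Lipschitz, orthonormal, and have integral zero. For $\tau\ge0$ and $\theta\in\{-1,1\}^{kd}\cup\{0\}$, give stream $j$ the density
$$1+\frac1{\sqrt n}\Big[\frac{\tau w_j}{\sigma_w}\Big(x-\frac12\Big)+\frac14\sum_{i=1}^k\theta_{ji}g_i(x)\Big],\qquad0\le x\le1.$$
For large $n$ the quantile functions $Q^{\theta,\tau}$ lie in $\mathcal Q$, and their derivatives tend uniformly to one. Thus $(\psi_w,Q^{\theta,\tau})$ is single-index with $\sigma=\sigma_w$, and $\psi_w\in\mathcal C$.

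Let $P_{\theta,\tau}$ describe the procedure run on $\psi_w$ with these data. Apply tightness and Lemma 2(b) with $G=\hat Q_0\pm(z+2\epsilon)\sigma_w/\sqrt n$. This gives
$$\limsup_nP_{\theta,0}\big(\sqrt n(U-L)>2(z+2\epsilon)\sigma_w\big)\le\epsilon.\tag{7}$$

Write $m_\tau=\psi_w(Q^{\theta,\tau})=m_0+\tau\sigma_w/\sqrt n$. By Taylor's formula and the CLT, the log-likelihood ratio of $P_{\theta,\tau}$ to $P_{\theta,0}$ converges under the latter to $\mathcal N(-\tau^2/2,\tau^2)$. Their total variation distance therefore tends to $2\Phi(\tau/2)-1$.

Let $h\ge0$ and $t<\tau\sigma_w+2h$. The event $U\ge m_\tau+h/\sqrt n$ implies either $L>m_0-h/\sqrt n$ or $\sqrt n(U-L)>t$. Hence
$$\begin{aligned}P_{\theta,0}(\sqrt n(U-L)>t)\ge{}&P_{\theta,\tau}(U\ge m_\tau+h/\sqrt n)-P_{\theta,0}(L>m_0-h/\sqrt n)\\&-(2\Phi(\tau/2)-1)-o(1).\end{aligned}\tag{8}$$

**Monotone models.** Take $w_j=1/d$. Let $\rho(G,H)$ be the average over streams of the 1-Wasserstein distances between the distributions generated by $G$ and $H$. Put $h=1/(72\sqrt k)$ and
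$$\psi^\pm_{\theta,\tau}(G)=\psi_w(G)\pm\big(h/\sqrt n-\rho(G,Q^{\theta,\tau})\big)^+.\tag{9}$$
If $G\le H$, then $\rho(G,H)\le\psi_w(H)-\psi_w(G)$. The added term is 1-Lipschitz for $\rho$, so both functionals belong to $\mathcal M$. Each is a long-run simulation output: it is the almost sure limit of its values at the empirical distributions of the generated variates.

We show that the procedure rarely detects the added term. Suppose sign vectors $\theta,\theta'$ differ in $l$ coordinates. Integrating the absolute difference of the distribution functions cell by cell gives
$$\rho(Q^{\theta,\tau},Q^{\theta',\tau})=\frac{\sqrt2\,l}{4\pi dk^{3/2}\sqrt n}\ge\frac l{9dk^{3/2}\sqrt n}.$$
If both are within $h/\sqrt n$ of the same $G$, then $l\le kd/4$. By Hoeffding's inequality, any $G$ is within $h/\sqrt n$ of $Q^{\theta,\tau}$ for at most a fraction $e^{-kd/8}$ of the sign vectors.

Let $E_{\theta,\tau}$ be the event that the procedure, run on $\psi_w$, evaluates some $G$ with $\rho(G,Q^{\theta,\tau})<h/\sqrt n$. Averaging over sign vectors gives
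$$\operatorname{avg}_\theta P_{0,\tau}(E_{\theta,\tau})\le Ne^{-kd/8}.$$
Under $P_{0,\tau}$, the second moment of $dP_{\theta,\tau}/dP_{0,\tau}$ is $(1+(k+o(1))/(16n))^{nd}$, which tends to $e^{kd/16}$. The Cauchy–Schwarz inequality yields
$$\limsup_n\operatorname{avg}_\theta P_{\theta,\tau}(E_{\theta,\tau})\le\zeta:=\sqrt N\,e^{-kd/32}.$$

Outside $E_{\theta,\tau}$, the runs on $\psi_w$ and $\psi^\pm_{\theta,\tau}$ with the same data and random numbers are identical. The true values of the latter two models are $m_\tau\pm h/\sqrt n$. Uniform validity for $\psi^+_{\theta,\tau}$ and $\psi^-_{\theta,0}$ therefore gives
$$\operatorname{avg}_\theta P_{\theta,\tau}(U\ge m_\tau+h/\sqrt n)\ge1-\alpha/2-\zeta-o(1),$$
$$\operatorname{avg}_\theta P_{\theta,0}(L>m_0-h/\sqrt n)\le\alpha/2+\zeta+o(1).$$

Choose $t=2(z+2\epsilon)\sigma_w$, and define $\tau$ by $\Phi(\tau/2)=\Phi(z)-2\epsilon$. For small $\epsilon$, we have $\tau>0$ and $z-\tau/2\le2\epsilon/\varphi(z)$. The condition $t<\tau\sigma_w+2h$ thus holds if
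$$h>\frac{2\epsilon(1+1/\varphi(z))}{\sqrt{12d}}.\tag{10}$$
Then (7) and the average of (8) give $\epsilon\ge4\epsilon-2\zeta$. Hence
$$N\ge\epsilon^2e^{kd/16}.\tag{11}$$
Condition (10) permits $k=\lfloor cd/\epsilon^2\rfloor$. For $\epsilon\le\epsilon_0$, (11) proves the lower bound in (ii).

**General models.** Multiply the added term in (9) by $1/h$. Its support is unchanged and its height becomes $1/\sqrt n$. The same argument applies with $1$ in place of $h$ in (8) and (10). Thus (11) holds for every $k$, which proves (i).

**Quasi-convex models.** Use uniform data. For any probability vector $w$, take $\theta=0$, $h=0$, and $\tau\downarrow t/\sigma_w$ in (8). Uniform validity gives
$$\liminf_nP_{0,0}(\sqrt n(U-L)>t)\ge2[\Phi(z)-\Phi(t/(2\sigma_w))].\tag{12}$$

Let $d\ge\epsilon^{-3}$ and $x=\log(d/\epsilon)\ge1$. For a large constant $A=A(\alpha)$, put
$$v_0=\frac1{4x},\qquad v_1=v_0+A\epsilon=v_0(1+u),\qquad u=4A\epsilon x.$$
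Suppose that $\sqrt N\,ux\le1/3$. Then $u\le1$ and $N<d$.

Under prior $i\in\{0,1\}$, let $w=(\mathbf 1+\sqrt{v_i}\,g)/d$, where $g$ is standard Gaussian on the orthogonal complement of $\mathbf 1$. Since $v_i\le1/(2x)$, some coordinate of $w$ is negative with probability at most $de^{-x}=\epsilon$. Extend the procedure to arbitrary answers in any way that respects its budget. By Chebyshev's inequality for $\sum_jg_j^2$, with probability at least $1-2\epsilon$ the vector $w$ is a probability vector and
$$|12d\sigma_w^2-1-v_i|\le3\epsilon.$$

Let $P_i$ be the joint law under prior $i$, and put
$$t=2(z+2\epsilon)\sqrt{\frac{1+v_0+3\epsilon}{12d}},\qquad E=\{\sqrt n(U-L)>t\}.$$
By (7) and Fatou's lemma, $\limsup_nP_0(E)\le3\epsilon$. For the vectors $w$ just described under prior 1,
$$\frac t{2\sigma_w}\le(z+2\epsilon)\Big(1-\frac{(A-6)\epsilon}4\Big).$$
For large $A$, (12) and Fatou's lemma give $\liminf_nP_1(E)>10\epsilon$.

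Each evaluation reveals one linear functional of $\sqrt{v_i}\,g$. Orthonormalize these functionals in order, adding unused ones if necessary. By rotation invariance, the run is then a function, the same under both priors, of the data, the procedure's random numbers, and $N$ independent $\mathcal N(0,v_i)$ variables.

Under $P_1$, the log-likelihood ratio of these $N$ variables is
$$\frac u2\chi_N^2-\frac N2\log(1+u)\le\frac u2(\chi_N^2-N)+\frac{Nu^2}4.$$
We have $P(\chi_N^2-N>2\sqrt{Nx}+2x)\le e^{-x}$ (Laurent and Massart 2000). The log-likelihood ratio is therefore at most one except with probability $\epsilon$. It follows that $\limsup_nP_1(E)\le3\exp(1)\epsilon+\epsilon<10\epsilon$, a contradiction.

Hence $N>1/(9u^2x^2)$, which is the lower bound in (iii). ∎

### A.5. Proof of Proposition 2

The output is nondecreasing and convex in the variates, so $\psi\in\mathcal C$. Fix $G$ and put $f(y)=\psi(G+y)$. The right derivative of this convex function is $f'(y)=\mathrm E|S^*|\ge1$, where $S^*$ is a maximizing set of largest size under $G+y$.

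Let $Y^{(i)}$ be the output after $X_i$ is redrawn. Then $Y-Y^{(i)}\le3\cdot1\{i\in S^*\}$. The Efron–Stein inequality $\operatorname{Var}Y\le\sum_i\mathrm E[((Y-Y^{(i)})^+)^2]$ (Boucheron et al. 2013, Theorem 3.1) gives $\operatorname{Var}Y\le9f'(y)$.

Since $f(r)-f(0)\ge rf'(0)$, Chebyshev's inequality gives $P(\bar Y(G)>f(r))\le9/(Rr^2)$.

For the other tail, put $g(y)=f(y)-f(-r)$. Then
$$\int_{-r/2}^0\frac{f'(y)}{g(y)^2}\,dy\le\frac1{g(-r/2)}\le\frac2r.$$
So some $y\in[-r/2,0]$ satisfies $f'(y)/g(y)^2\le4/r^2$. With common random numbers, $\bar Y(G)\ge\bar Y(G+y)$. Therefore
$$P(\bar Y(G)<f(-r))\le\frac{9f'(y)}{Rg(y)^2}\le\frac{36}{Rr^2}.\qquad∎$$

### A.6. Proof of Proposition 3

Here $\sigma^2=(\operatorname{Var}X_1+\operatorname{Var}X_2)/4$, so Definition 1(a) holds. For (b), take any sequences $G,H$ within $K/\sqrt n$ of $Q$ with $\ell(H-G)\ge\delta/\sqrt n$.

Let $S_i$ be the random walk whose increments $\xi_i$ are service minus interarrival times under $G$. They are bounded in absolute value by a constant $M$. Lindley's recursion and the identity $\mathrm E\max_{0\le i\le T}S_i=\sum_{i=1}^T\mathrm ES_i^+/i$ (Kac 1954) give
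$$\psi(G)=\int_0^1G_1\,du+\sum_{i=1}^{T_n}\frac{\mathrm ES_i^+}i.$$

Generate the increments under $H$ from the same uniform numbers, and let $D$ be the change in the first one. Then $\mathrm ED\ge2\delta/\sqrt n$ and $|D|\le4K/\sqrt n$. By convexity of the positive part and exchangeability,
$$\psi(H)-\psi(G)\ge\sum_{i=1}^{T_n}\mathrm E[D\,1\{S_i>0\}]-2K/\sqrt n.$$
Condition on $S_i-\xi_1$, which is independent of $(D,\xi_1)$. This gives
$$\sqrt n(\psi(H)-\psi(G))\ge2\delta\Sigma_+-4K\Sigma_0-2K,\tag{13}$$
where
$$\Sigma_+=\sum_{0\le i<T_n}P(S_i>M),\qquad\Sigma_0=\sum_{0\le i<T_n}P(|S_i|\le M).$$

As functions of the uniform numbers, the increments converge uniformly to a centered nondegenerate variable. The CLT for the limiting walk implies $\Sigma_+\to\infty$. Given $\eta>0$, it also lets us fix $l$ and then $l'$ such that, for all large $n$,
$$\sup_yP(|S_l-y|\le M)\le\eta,\qquad P(S_{l'}>(l+2)M)\ge1/3.$$
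For $i\ge l$, independence of the increments yields
$$P(|S_i|\le M)\le\eta P(S_{i-l}\ge-(l+1)M)\le3\eta P(S_{i-l+l'}>M).$$
Thus $\Sigma_0\le l+3\eta(\Sigma_++l')$. Since $\eta$ is arbitrary, $\Sigma_0=o(\Sigma_+)$, and the right side of (13) is eventually positive. ∎

### A.7. Proof of Proposition 4

Suppose the service times at queue $j$ lie in $[0,1]$ and have mean $1/2+m_j$. By Lindley's recursion and Doob's inequality, the time in system of customer $T$ differs from $Tm_j^+$ by $O(\sqrt T)$ in $L^2$, uniformly over such distributions.

Multiply all outputs by $\sqrt{12n}/T$. Each replication then equals $\sum_j(\sqrt{12n}\,m_j)^+$ plus an error of mean square $O(n/T)=o(1)$. The scaled true value tends to zero.

Let $V,V^*$ be independent standard normal vectors in $\mathbb R^d$. Put $W=\sum_j(V_j+V_j^*)^+$, and let $W_u$ be its $u$-quantile given $V$. Apply the CLT and the bootstrap CLT for sample means. The scaled point estimate converges in distribution to $\sum_jV_j^+$. Jointly with it, the empirical quantiles, mean, and variance of the scaled resample averages converge to those of $W$ given $V$. For quantiles we use that the conditional support is $[0,\infty)$. For moments we use the bounded fourth moments of the scaled sample means.

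The scaled within-resample variance vanishes, so the estimated amount of shrinkage tends to zero. The scaled lower confidence limits therefore converge in distribution to

- $W_{\alpha/2}$ for PB, SSP, and QSP;
- $2\sum_jV_j^+-W_{1-\alpha/2}$ for BB, SSB, and QSB;
- $\sum_jV_j^+-z\sqrt{\operatorname{Var}(W\mid V)}$ for N.

In each case the upper limit of the coverage is at most the probability that this variable is nonpositive.

Now $W_{\alpha/2}=0$ exactly when $\prod_j\Phi(-V_j)\ge\alpha/2$, and the variables $-\log\Phi(-V_j)$ are independent unit exponentials. This proves the first claim.

Finally, $\operatorname{Var}(W\mid V)\le d$. By the law of large numbers, the other two variables divided by $d$ converge in probability to $(2-\sqrt2)/\sqrt{2\pi}$ and $1/\sqrt{2\pi}$ as $d\to\infty$. Both limits are positive. ∎
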